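# Shared Class Diversity Replaces Positivity in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy completion of a rank-$r$ matrix when the probability of observing an entry is an unknown function of latent row and column types, and may be zero for almost all entries. Earlier guarantees need a lower bound on this probability (positivity) or fully observed anchor blocks. We prove that least squares needs neither. The main requirement is *shared class diversity*: any $r+1$ similar rows can observe a common set of columns whose embeddings are well spread in $\mathbb R^r$. For log-concave row types and any propensity that is $L$-Lipschitz in $L^1$, the mean squared error over the whole matrix is $\widetilde O(1/D)$, where $D$ is the sampling rate per row. The prefactor is polynomial in $L$, the latent dimension and the inverse nondegeneracy parameters. The number $r+1$ cannot be lowered to $r$. For softmax propensities, the cost of extrapolation grows as $L^4$, which is tight, in place of $e^{O(L)}$. The proof combines a volume inequality with a Poincaré inequality for subspaces.

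## 1 INTRODUCTION

Matrix completion recovers a low-rank matrix from a few noisy entries. In applications, the factors that determine an entry also determine whether it is seen: users rate the items they expect to like, and never see most others.

Theory for such data mostly assumes *positivity*, meaning that each entry is revealed with probability at least some $p_{\min}>0$. The error bounds then grow polynomially in $1/p_{\min}$ (Schnabel et al., 2016; Ma and Chen, 2019). Agarwal et al. (2023) identified this as a central limitation and removed it, but their estimator needs a fully observed anchor block for each target entry. A sparse sample typically contains no such block. To our knowledge, the following question has remained open.

> *Can a low-rank matrix be recovered from a near-linear number of noisy entries when the unknown propensities depend on the latent factors and vanish almost everywhere?*

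Some structure is necessary. For worst-case bounded matrices, stable recovery requires a limiting sampling pattern that is nonzero almost everywhere (Chatterjee, 2020).

We find the structure in the theory of pre-training. Zhao, Chen and Du (2023) showed that a small multi-class loss pins down a representation when the class vectors of the last layer are *diverse*, that is, when their second moment has a large least eigenvalue. We regard columns as classes. Each row now sees its own small set of classes, so diversity of the whole collection is of no use. Even diversity of the classes seen by each single row is not enough. What works is diversity of the classes that $r+1$ similar rows have in common.

Our contributions are the following.

First, we prove a transfer inequality. Under shared class diversity and mild nondegeneracy of the rows, the error of any bounded rank-$r$ model on all pairs is at most a polynomial factor times its error on the observable pairs. No product structure or density ratio is assumed. The inequality fails if only $r$ rows share diverse classes.

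Second, we answer the question above. Plain least squares, with no knowledge of the propensities, attains the rate of uniform sampling up to that factor, further polynomial factors and logarithms. The conditions hold for log-concave rows and smooth propensities, provided each row and each column sees a spanning set of partners. In one example, an $n\times n$ matrix of rank $\Theta(\log n)$ is recovered from $\operatorname{polylog}(n)$ entries per row. There, only an $O(n^{-1/2})$ fraction of the entries can ever be observed, and no $5\times5$ block is fully observed.

Third, we determine the cost of softmax selection at inverse temperature $L$: it is of order $L^4$.

These guarantees are statistical. We do not claim that the least-squares problem is solvable in polynomial time.

**Organization.** Section 2 discusses earlier work, and Section 3 gives the model and definitions. Section 4 states the main theorem, proves its key lemma and applies it. Section 5 lists open directions. Appendix A contains the remaining proofs.

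## 2 RELATED WORK

The closest work on confounded sampling is that of Agarwal et al. (2023, 2026). Their guarantees are entrywise, whereas ours are in mean square, but they rely on observed anchor blocks. Ma and Chen (2019) and Bhattacharya and Chatterjee (2022) retain positivity. Liu et al. (2024) treat the specific rule that reveals the nonnegative entries.

For deterministic patterns, Bhojanapalli and Jain (2014) require strong expansion, and Foucart et al. (2021) bound a weighted error. Algebraic methods decide uniqueness for generic matrices but give no uniform stability constant (Singer and Cucuringu, 2010; Király et al., 2015). The isomeric condition of Liu et al. (2017) is a spanning condition for one row or column at a time.

A related line studies unseen combinations of features. Dong and Ma (2023) prove a transfer inequality for additive models from a spectral gap. For bilinear models, Netanyahu et al. (2023) and Simchowitz et al. (2023) assume that the training law dominates three product distributions. The latter also allow infinite rank. In Example 4.7, any such domination constant is exponential in the rank.

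We borrow several ideas. Converting prediction error into representation error through a least eigenvalue follows Zhao et al. (2023), who build on task diversity (Tripuraneni et al., 2020; Du et al., 2021). The determinant identities in Lemma 4.3 come from volume sampling (Deshpande et al., 2006). Gluing local subspaces appears in Bishop and Yu (2014), and doing so by a Poincaré inequality is reminiscent of geometric rigidity (Friesecke et al., 2002). Our passage to finite matrices resembles sampling arguments for constraint satisfaction (Alon et al., 2003).

## 3 PRELIMINARIES

### 3.1 Notations and Setup

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letters $C,c$ denote positive universal constants. All spaces are standard Borel and all maps are measurable. The volume of the parallelepiped spanned by $F_1,\dots,F_j$ is $\operatorname{vol}(F_1,\dots,F_j)$. For $\Sigma\succeq0$, a *top-$j$ projection* is the orthogonal projection onto $j$ leading eigenvectors, and $\operatorname{tail}(\Sigma)$ is the sum of all but the $r$ largest eigenvalues.

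**Problem setup.** Rows have types $x\sim\mu$ in $\mathcal X$. Columns, also called classes, have types $y\sim\nu$ in $\mathcal Y$. The true embeddings $u(x)$ and $v(y)$ lie in the unit ball of $\mathbb R^r$. The *propensity* is a function $w(x,y)\ge0$, normalized so that
$$m(x):=\int w(x,y)\,d\nu(y)\le1 .$$

A *candidate of width $s$* is a pair of maps $f(x),g(y)$ into the unit ball of $\mathbb R^s$. Its error and risks are
$$\Delta(x,y)=\langle f(x),g(y)\rangle-\langle u(x),v(y)\rangle,$$
$$R_{\rm obs}=\iint w\,\Delta^2\,d\mu\,d\nu,\qquad R_{\rm all}=\iint\Delta^2\,d\mu\,d\nu .$$

For matrix completion, draw $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_k\sim\nu$ independently, and put $M_{ij}=\langle u(x_i),v(y_j)\rangle$. Fix $p\in(0,1]$ with $pw\le1$. Given the types, entry $(i,j)$ is revealed with probability $p\,w(x_i,y_j)$, and its value is a variable $Z_{ij}\in[-2,2]$ with mean $M_{ij}$. All indicators and values are independent given the types.

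The learner knows $r$ and sees only the revealed entries. It outputs $\widehat M_{ij}=\langle\hat f_i,\hat g_j\rangle$, where
$$(\hat f,\hat g)\in\operatorname*{arg\,min}_{f_i,g_j\in\mathbb R^r,\ |f_i|,|g_j|\le1}\ \sum_{(i,j)\text{ revealed}}\big(Z_{ij}-\langle f_i,g_j\rangle\big)^2 .$$

### 3.2 Neighbors and Diversity

The parameters $\alpha,\beta,\lambda,\gamma$ below lie in $(0,1]$. We first say which rows are similar. This notion is used only in the analysis.

**Definition 3.1 (Neighbor kernel).** A Markov kernel $N$ on $\mathcal X$ is a *$(\lambda,\gamma)$-neighbor kernel* if, for $x\sim\mu$ and $x'\sim N_x$:

1. the law of $x'$ is at most $3\mu$;
2. $\int uu^\top dN_x\succeq\lambda I$ for every $x$;
3. $\operatorname{Var}_\mu\varphi\le\gamma^{-1}\,\mathbb E(\varphi(x)-\varphi(x'))^2$ for all bounded $\varphi$.

A *neighbor tuple* is obtained by drawing $(x,x')$ as above and then drawing $x_0,\dots,x_r$ independently from
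$$\omega_{x,x'}=\tfrac13(\delta_x+N_x+N_{x'}).$$

**Definition 3.2 (Shared class diversity).** The embedding $v$ has *shared class diversity $\beta$* if almost every neighbor tuple satisfies
$$S_v(x_0,\dots,x_r):=\int\min_{0\le i\le r}w(x_i,y)\;v(y)v(y)^\top d\nu(y)\succeq\beta I .$$

For $w\equiv1$ this is the class diversity of Zhao et al. (2023), normalized by the number of classes. The same definition applies to a learned embedding $g$.

**Assumption 3.3.** For $\nu$-almost every $y$, $\int w(x,y)\,u(x)u(x)^\top d\mu(x)\succeq\alpha I$.

If this matrix is singular, the data say nothing about one component of $v(y)$. Throughout, we put
$$K=\frac{r^2}{\alpha\beta\lambda\gamma}.$$

## 4 MAIN RESULTS

Section 4.1 gives the transfer inequality, and Section 4.2 the guarantee for finite matrices. Section 4.3 explains the role of $r+1$. Sections 4.4 and 4.5 verify the conditions for smooth and for softmax propensities.

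### 4.1 Main Theorem

**Theorem 4.1.** *Let $N$ be a $(\lambda,\gamma)$-neighbor kernel and let Assumption 3.3 hold. Let $(f,g)$ be a candidate of width $s$, and suppose that either*

*(i) $s\le r$ and $v$ has shared class diversity $\beta$, or*

*(ii) $s$ is arbitrary and $g$ has shared class diversity $\beta$.*

*Then there are functions $A,B\ge0$ such that*
$$\Delta(x,y)^2\le A(x)+B(y)\ \text{ for all }x,y,\qquad\int A\,d\mu+\int B\,d\nu\le CK\,R_{\rm obs}.$$
*In particular $R_{\rm all}\le CKR_{\rm obs}$, and the same bound holds under every coupling of $\mu$ and $\nu$.*

Case (i) asks nothing of the candidate beyond its width and norm. Case (ii) permits wider models whose own class embeddings are diverse. Some such restriction is needed, because a spare coordinate can add a term $\mathbf 1_E(x)\mathbf 1_{E'}(y)$ on an unobservable rectangle $E\times E'$.

The pointwise form also covers offline policy learning with deficient support (Sachdeva et al., 2020). Let $\mathcal Y$ be a finite set of actions, each of $\nu$-mass at least $\nu_{\min}$. The greedy policy for $\langle f,g\rangle$ has regret at most
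$$2\,\mathbb E_x\max_y|\Delta(x,y)|\le C\sqrt{KR_{\rm obs}/\nu_{\min}}.$$
This holds even in contexts where the best action is never logged.

### 4.2 Completion from a Sparse Sample

Theorem 4.1 does not apply directly to the sampled matrix, since no $r+1$ of its rows need share any revealed column. Its conclusion nevertheless carries over.

**Theorem 4.2.** *Let $N$ be a $(\lambda,\gamma)$-neighbor kernel, let Assumption 3.3 hold, and let $v$ have shared class diversity $\beta$. Fix $\delta\in(0,1)$ and put $\Lambda=\log\frac{3nk}{\lambda\delta}$. With probability at least $1-\delta$,*
$$\frac1{nk}\sum_{i,j}\big(\widehat M_{ij}-M_{ij}\big)^2\le\frac{CKr^2\Lambda^2}{\beta\,p\min(n,k)} .$$

The sum includes all entries of zero propensity. For a square matrix, $D=pn$ bounds the expected number of revealed entries per row, and the error is $\widetilde O(1/D)$. Up to logarithms, this is the dependence on $n,k,p$ that holds under uniform sampling (Koltchinskii et al., 2011).

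### 4.3 Why $r+1$ Rows?

In case (i), pad the candidate with zeros so that $s=r$ and write $S=S_v$. In case (ii), write $S=S_g$. Stack the two models in $\mathbb R^{r+s}$:
$$F(x)=(-u(x),f(x)),\qquad G(y)=(v(y),g(y)).$$
Then $\Delta=\langle F,G\rangle$ and $|F|^2,|G|^2\le2$. Put $\ell(x)=\int w(x,y)\Delta(x,y)^2d\nu(y)$.

The vectors $F(x)$ lie in an $r$-dimensional subspace when $f$ is a linear function of $u$. Lying in such a subspace can be tested on $r+1$ vectors at a time. The next lemma makes this quantitative.

**Lemma 4.3.** *Let $\omega$ be a distribution on $\mathcal X$ with $\int uu^\top d\omega\succeq\frac{2\lambda}3I$. Let $\eta$ be the probability that $r+1$ independent draws from $\omega$ violate $S\succeq\beta I$. Then*
$$\operatorname{tail}\Big(\int FF^\top d\omega\Big)\le\frac{(r+1)^2}\beta\int\ell\,d\omega+2\eta\Big(\frac3\lambda\Big)^r .$$

*Proof.* Fix a tuple with $S\succeq\beta I$ and write $F_i=F(x_i)$. The matrix $H=\int\min_iw(x_i,y)\,GG^\top d\nu$ has $S$ as an $s\times s$ principal block. By interlacing, $H\succeq\beta Q$ for its top-$s$ projection $Q$. Hence
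$$\beta|QF_i|^2\le F_i^\top HF_i\le\ell(x_i).$$

Suppose $F_0,\dots,F_r$ are linearly independent. Since $(r+1)+s>r+s$, their span contains a unit vector $e$ in the range of $Q$. This vector satisfies $\langle e,F_i\rangle^2\le\ell(x_i)/\beta$.

Write the $F_i$ in an orthonormal basis of their span that begins with $e$, and expand the determinant along the first coordinate. Each minor is at most $\operatorname{vol}(F_{-i})$ in absolute value, where $F_{-i}$ omits $F_i$. By Cauchy–Schwarz,
$$\operatorname{vol}(F_0,\dots,F_r)^2\le\frac{r+1}\beta\sum_{i=0}^r\ell(x_i)\operatorname{vol}(F_{-i})^2 .$$
This inequality is trivial for dependent vectors. For a tuple violating $S\succeq\beta I$, the left side is at most $2^{r+1}$ by Hadamard's inequality.

Let $V_j$ be the expected squared volume of $j$ independent draws of $F$. Taking expectations gives
$$V_{r+1}\le\frac{(r+1)^2}\beta V_r\int\ell\,d\omega+2^{r+1}\eta .$$

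On the other hand,
$$\operatorname{vol}(F_0,\dots,F_r)^2=\operatorname{vol}(F_1,\dots,F_r)^2\operatorname{dist}\big(F_0,\operatorname{span}(F_1,\dots,F_r)\big)^2 .$$
The expected squared distance from $F_0$ to any subspace of dimension at most $r$ is at least $\operatorname{tail}(\int FF^\top d\omega)$. So $V_{r+1}\ge V_r\operatorname{tail}(\int FF^\top d\omega)$.

Finally, projecting onto the first $r$ coordinates gives $V_r\ge r!\det\int uu^\top d\omega\ge(2\lambda/3)^r$. Dividing by $V_r$ completes the proof. ∎

With one row fewer, the matrix is not even identifiable.

**Proposition 4.4.** *For every $r\ge1$ there are $\mu,\nu,w,N$ and two models $(u,v)$, $(u',v')$ with the following properties.*

- *Both models satisfy Definition 3.1 and Assumption 3.3 with $\alpha,\lambda,\gamma\ge1/(4r^2)$.*
- *In both models, any $r$ rows share classes with diversity at least $1/(4r^2)$.*
- *The models agree wherever $w>0$, yet their mean squared difference is at least $\iint\langle u,v\rangle^2d\mu\,d\nu>0$.*

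### 4.4 Smooth Propensities

We now replace the abstract conditions by conditions on single rows and columns.

**Assumption 4.5.**

1. The law $\mu$ has a log-concave density with convex support $\mathcal X$ in the unit ball of $\mathbb R^d$. On some ball of radius $\rho$, the density is at least $e^{-d}$ times its supremum.
2. The embedding $u(x)$ consists of the first $r$ coordinates of $x$.
3. For every $x\in\mathcal X$, $\int w(x,y)\,vv^\top d\nu\succeq\beta_0I$, where $\beta_0>0$.

The first condition holds for the uniform law on a convex body of inradius $\rho$. The last $d-r$ coordinates of $x$ are further hidden confounders. The third condition is the counterpart of Assumption 3.3 for rows.

**Theorem 4.6.** *Suppose that Assumptions 3.3 and 4.5 hold, and that*
$$\int|w(x,y)-w(x',y)|\,d\nu(y)\le L|x-x'|\quad\text{for all }x,x'\in\mathcal X .$$
*Then the hypotheses of Theorem 4.1(i) and Theorem 4.2 hold with $\beta=\beta_0/2$ and*
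$$K\le\frac{C\,r^2d^2}{\alpha\beta_0\rho^4}\Big(d+\frac{rL}{\beta_0}\Big)^4 .$$

Apart from these conditions, $w$ is arbitrary. It may be discontinuous, and its support may have exponentially small measure.

**Example 4.7.** Let $d=r$ and $x=t/\sqrt r$, with $t$ uniform on $[-1,1]^r$. A column has type $y=(z,v)$, where $z$ is uniform on $[-1,1]^r$. Given $z$, the embedding $v$ has any law on the unit ball with $\mathbb E[vv^\top\mid z]\succeq I/(4r)$. Regard $[-1,1]$ as a circle and set
$$w(x,y)=2^r\,\mathbf 1\{\operatorname{dist}(t_l,z_l)\le\tfrac12\text{ for all }l\}.$$
Theorem 4.6 applies with $\alpha=1/(12r)$, $\beta_0=1/(4r)$, $\rho=r^{-1/2}$ and $L=2r$.

Take $n=k$, $r=\lfloor\frac12\log_2n\rfloor$ and $p=(\log n)^{C'}/n$ for a large constant $C'$. Then the squared error of $\widehat M$, relative to the expected squared size of $M$, tends to zero in probability. Earlier conditions fail here in three ways:

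- only a fraction $2^{-r}\le2/\sqrt n$ of the pairs has positive propensity;
- with probability tending to one, no $5\times5$ block is fully observed;
- a product distribution dominated by $\kappa$ times the training law $w\,d\mu\,d\nu$ has $\kappa\ge2^r$.

### 4.5 Softmax Propensities

Suppose that $y$ is drawn given $x$ with probability proportional to $\exp(\langle x,\theta_y\rangle+b_y)$, where $|\theta_y|\le L/2$. Let $\nu$ be the marginal law of $y$, and let $w$ be the density of the joint law with respect to $\mu\otimes\nu$. Then
$$\int w\,d\mu=\int w\,d\nu=1,\qquad|\log w(x,y)-\log w(x',y)|\le L|x-x'| .\tag{1}$$

A density-ratio argument gives only $R_{\rm all}\le e^{2L}R_{\rm obs}$. The multiplicative stability in (1) also underlies the self-concordance bounds of Bach (2010) and Zhao et al. (2023). Using it only over distances $O(1/L)$ removes the exponential.

**Theorem 4.8.** *Under Assumption 4.5 and (1), every candidate of width at most $r$ satisfies the conclusion of Theorem 4.1 with $K$ replaced by*
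$$\frac{r^2d^2(d+L)^4}{\beta_0\rho^4}.$$
*Assumption 3.3 is not needed. Conversely, for every $L\ge1$ there is an instance satisfying Assumption 4.5 and (1), with $d=r=2$ and $\rho=\beta_0=1/8$, in which some candidate of width $2$ has $R_{\rm all}\ge cL^4R_{\rm obs}>0$.*

## 5 CONCLUSION AND FUTURE WORK

Low-rank matrices can be completed from sparse, confounded samples without positivity or anchor blocks. It suffices that the rows are locally nondegenerate and well connected, that each column is seen by a spanning set of rows, and that every $r+1$ neighboring rows share diverse classes.

**Future work.** First, we do not know whether a polynomial-time estimator attains Theorem 4.2. Second, the number $r+1$ and the exponent of $L$ in Theorem 4.8 are sharp, but we have not optimized the other polynomial factors. Finally, Theorem 4.2 assumes a known rank and bounds an average error. Adaptive and entrywise versions remain open.

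## A TECHNICAL PROOFS

Besides the scalar Bernstein and Chernoff inequalities, we use three published facts.

**(F1)** (Tropp, 2012.) Let $X_j$ be independent $r\times r$ matrices with $0\preceq X_j\preceq WI$ and $\sum_j\mathbb EX_j\succeq aI$. Then $\sum_jX_j\succeq\frac a2I$ except with probability $re^{-a/(8W)}$.

**(F2)** (Maurer, 2003.) The mean of $n$ independent copies of $Y\ge0$ is at least $\mathbb EY-\sqrt{2t\,\mathbb EY^2/n}$ except with probability $e^{-t}$.

**(F3)** (Kannan et al., 1995; Bobkov, 1999.) A log-concave probability measure $\mu$ on the unit ball satisfies $\operatorname{Var}_\mu\psi\le C\int|\nabla\psi|^2d\mu$ for all $\psi\in C^1$.

We also use the identity $\|P-Q\|^2=2\operatorname{tr}(P(I-Q))$ for orthogonal projections of equal rank.

### A.1 Proofs for Section 4.1

We prove a version that tolerates small defects. Theorem 4.1 is the case $\eta=\zeta=0$.

**Proposition A.1.** *In the setting of Theorem 4.1, allow $m$ to be any bounded function, and allow neighbor tuples to violate $S\succeq\beta I$ with probability $\eta$. Put $\zeta=\int m^2\mathbf 1\{m>2\}\,d\mu$. Then $\Delta^2\le A(x)+B(y)$ for some $A,B\ge0$ with*
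$$\int A\,d\mu+\int B\,d\nu\le CK\big(R_{\rm obs}+\eta(3/\lambda)^r+\zeta\big).$$

*Proof.* Use the notation of Section 4.3.

**Local subspaces.** Let $\Sigma_x=\int FF^\top dN_x$, and let $\Pi_x$ be a measurable choice of its top-$r$ projection. Definition 3.1(2) and interlacing give $\Sigma_x\succeq\lambda\Pi_x$.

For a pair $(x,x')$, let $\Pi$ be a top-$r$ projection of $\int FF^\top d\omega_{x,x'}$, and let $T$ be three times the tail of that matrix. Then
$$\begin{aligned}T&=|(I-\Pi)F(x)|^2+\operatorname{tr}((I-\Pi)\Sigma_x)+\operatorname{tr}((I-\Pi)\Sigma_{x'})\\&\ge|(I-\Pi)F(x)|^2+\tfrac\lambda2\|\Pi_x-\Pi\|^2+\tfrac\lambda2\|\Pi_{x'}-\Pi\|^2 .\end{aligned}$$
Since $|F|^2\le2$ and $\lambda\le1$, this implies
$$\|\Pi_x-\Pi_{x'}\|^2\le4T/\lambda,\qquad|(I-\Pi_x)F(x)|^2\le8T/\lambda .\tag{2}$$

By Definition 3.1(1), the average of $3\omega_{x,x'}$ over $(x,x')$ is at most $(1+3+9)\mu$. Lemma 4.3 therefore gives
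$$\tau:=\mathbb ET\le\frac{13(r+1)^2}\beta R_{\rm obs}+6\eta(3/\lambda)^r .\tag{3}$$

**One global subspace.** Apply Definition 3.1(3) to each entry of $\Pi_x$ and use (2). For independent $x,z\sim\mu$ we obtain $\mathbb E\|\Pi_x-\Pi_z\|^2\le8\tau/(\lambda\gamma)$. Hence there is a rank-$r$ projection $\Pi_\star$ with
$$\int\|\Pi_x-\Pi_\star\|^2d\mu\le\frac{8\tau}{\lambda\gamma}.\tag{4}$$
Combining (2) and (4),
$$\mathcal E:=\int|(I-\Pi_\star)F|^2d\mu\le\frac{16\tau}\lambda+\frac{32\tau}{\lambda\gamma}\le\frac{48\tau}{\lambda\gamma}.\tag{5}$$

**The classes.** Let $Q_y$ be a top-$r$ projection of $\int w(x,y)FF^\top d\mu$. By Assumption 3.3, this matrix dominates $\alpha Q_y$. Therefore
$$\alpha|Q_yG(y)|^2\le\int w\,\Delta^2d\mu,\qquad\frac\alpha2\|Q_y-\Pi_\star\|^2\le\int w\,|(I-\Pi_\star)F|^2d\mu .$$
We have $|\Pi_\star G|^2\le2|Q_yG|^2+4\|Q_y-\Pi_\star\|^2$. Also, splitting according to whether $m>2$ shows that $\int m\,|(I-\Pi_\star)F|^2d\mu\le2\mathcal E+\zeta$. Integrating over $y$ yields
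$$\int|\Pi_\star G|^2d\nu\le\frac{2R_{\rm obs}+16\mathcal E+8\zeta}\alpha .\tag{6}$$

Finally, $\Delta=\langle(I-\Pi_\star)F,G\rangle+\langle F,\Pi_\star G\rangle$. So we may take
$$A=4|(I-\Pi_\star)F|^2,\qquad B=4|\Pi_\star G|^2 .$$
The claim follows from (3), (5) and (6). ∎

### A.2 Proofs for Section 4.2

**Proof of Theorem 4.2.** The error never exceeds $4$, so we may assume $p\min(n,k)\ge80r\Lambda/\beta$. In particular $w\le1/p\le\min(n,k)$.

For vectors $f_i,g_j$ in the unit ball of $\mathbb R^r$, write $\Delta_{ij}=\langle f_i,g_j\rangle-M_{ij}$ and $w_{ij}=w(x_i,y_j)$. Let $\mathcal N$ be a $1/(nk)$-net of this ball with $|\mathcal N|\le(3nk)^r$. Rounding all vectors to $\mathcal N$ changes each $\Delta_{ij}$ by at most $2/(nk)$.

**Step 1: the weighted error.** Condition on the types and fix a candidate. Let
$$\xi_{ij}=\mathbf 1\{(i,j)\text{ revealed}\}\,\big(\Delta_{ij}^2-2\Delta_{ij}(Z_{ij}-M_{ij})\big).$$
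These variables are independent. They satisfy $|\xi_{ij}|\le16$, $\mathbb E\xi_{ij}=pw_{ij}\Delta_{ij}^2$ and $\mathbb E\xi_{ij}^2\le64\,\mathbb E\xi_{ij}$.

Apply Bernstein's inequality with a union bound over $\mathcal N^{n+k}$. With probability at least $1-\delta/3$, all candidates in the net satisfy
$$\sum_{i,j}\xi_{ij}\ge\tfrac12\sum_{i,j}pw_{ij}\Delta_{ij}^2-Cr(n+k)\Lambda .$$
Rounding changes each sum by at most $C$, so the inequality extends to all candidates. The least-squares solution has $\sum\xi_{ij}\le0$, because the truth is feasible. It therefore satisfies
$$\frac1{nk}\sum_{i,j}w_{ij}\Delta_{ij}^2\le\frac{Cr\Lambda}{p\min(n,k)} .\tag{7}$$

**Step 2: groups of columns.** Put $h=\lceil40r\Lambda/(\beta p)\rceil\le k$. Fix a partition of the columns into groups of sizes between $h$ and $2h$.

For a group $J$, consider the model that keeps $\mu$, $N$ and $w$, but replaces $\nu$ by the uniform distribution on the columns of $J$. Assumption 3.3 holds in it almost surely. Let $m_J$, $\eta_J$ and $\zeta_J$ be the quantities of Proposition A.1 for this model, with threshold $\beta/2$.

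For almost every fixed neighbor tuple, (F1) bounds the probability over the columns that this threshold is violated by $re^{-ph\beta/8}$. For fixed $x$, the Chernoff bound gives $\mathbb P(m_J(x)>2)\le e^{-ph/3}$. By Fubini's theorem and $m_J\le1/p$,
$$\mathbb E\big[\eta_J(3/\lambda)^r+\zeta_J\big]\le r(3/\lambda)^re^{-5r\Lambda}+p^{-2}e^{-13\Lambda}\le2e^{-3\Lambda}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
$$\eta_J(3/\lambda)^r+\zeta_J\le1/n\quad\text{for every group }J .\tag{8}$$
Condition on columns for which (8) holds. The rows remain independent draws from $\mu$.

**Step 3: from the row distribution to the sampled rows.** Fix a group $J$ and $g\in\mathcal N^J$. For a vector $f$, put $e_j(x,f)=\langle f,g_j\rangle-\langle u(x),v(y_j)\rangle$, and define
$$a(x,f)=\frac1{|J|}\sum_{j\in J}e_j(x,f)^2,\qquad b(x,f)=\frac1{|J|}\sum_{j\in J}w(x,y_j)\,e_j(x,f)^2 .$$
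Let $K'=2C_0K$, where $C_0\ge1$ is the constant of Proposition A.1. Let $f_g(x)$ maximize $a(x,f)-4K'b(x,f)$ over $f\in\mathcal N$, with ties broken in a fixed order. Abbreviate $a=a(x,f_g(x))$ and $b=b(x,f_g(x))$.

Proposition A.1, applied to the candidate $(f_g,g)$, and (8) give
$$\mathbb Ea\le K'(\mathbb Eb+1/n).$$
We have $0\le a\le4$ and $0\le b\le4m_J$. Hence $\mathbb Eb^2\le8\,\mathbb Eb+16\zeta_J\le8\,\mathbb Eb+16/n$.

Let $\bar a,\bar b$ be the averages of $a,b$ over $x_1,\dots,x_n$. For $t\ge1$, Bernstein's inequality and (F2) show that, except with probability $2e^{-t}$,
$$\bar a\le2\,\mathbb Ea+4t/n,\qquad\mathbb Eb\le2\bar b+28t/n .$$
Together these three inequalities give $\bar a-4K'\bar b\le CKt/n$.

Take $t=4hr\Lambda$. A union bound over all $J$ and $g\in\mathcal N^J$ has failure probability at most $2ke^{-2\Lambda}\le\delta/3$.

Since $f_g$ is a pointwise maximizer, the last inequality remains true with arbitrary $f_i\in\mathcal N$ in place of $f_g(x_i)$. Rounding a general candidate to the net changes $\bar a$ and $\bar b$ by at most $8/n$, because $w\le k$. Averaging over the groups with weights $|J|/k$, we find that every candidate satisfies
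$$\frac1{nk}\sum_{i,j}\Delta_{ij}^2\le\frac{CK}{nk}\sum_{i,j}w_{ij}\Delta_{ij}^2+\frac{CKr^2\Lambda^2}{\beta pn}.$$
Apply this to the least-squares solution and use (7). ∎

### A.3 Proofs for Section 4.3

**Proof of Proposition 4.4.** Let $\mu$ be uniform on $\{0,\dots,r\}$, and let $\nu$ be uniform on the ordered pairs $(j,l)$ of distinct elements of this set. Put $w(x,(j,l))=\mathbf 1\{x\ne j\}$ and $N_x=\mu$.

Let $u_0,\dots,u_r$ be the unit vertices of a centered regular simplex in $\mathbb R^r$, so that $\sum_xu_xu_x^\top=\frac{r+1}rI$. Put $u(x)=u_x$ and $v(j,l)=(u_l-u_j)/2$. Then
$$\langle u(x),v(j,l)\rangle=c_r\big(\mathbf 1\{x=l\}-\mathbf 1\{x=j\}\big),\qquad c_r=\frac{r+1}{2r}.$$

We may take $\lambda=1/r$, $\gamma=1$ and $\alpha=1/(r(r+1))$. Any $r$ rows omit some $j$, so they share all the columns $(j,l)$. These columns contribute
$$\frac1{4r(r+1)}\sum_l(u_l-u_j)(u_l-u_j)^\top=\frac1{4r(r+1)}\Big(\frac{r+1}rI+(r+1)u_ju_j^\top\Big)\succeq\frac I{4r^2}.$$

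Choose signs $\sigma_0,\dots,\sigma_r$ as evenly as possible. Put $u'(x)=\sigma_xu(x)$ and $v'(j,l)=\sigma_lv(j,l)$. All second moments are unchanged, and so is every entry with $x\ne j$.

The entry with $x=j$ changes sign when $\sigma_j\ne\sigma_l$, which holds for at least half of the pairs. The mean squared difference is thus at least $2c_r^2/(r+1)$. This equals $\iint\langle u,v\rangle^2d\mu\,d\nu$. ∎

### A.4 Proofs for Section 4.4

**Lemma A.2.** *Under Assumption 4.5, for every $0<\theta\le1/(3d)$ there is a neighbor kernel with $\lambda,\gamma\ge c\theta^2\rho^2/d$ whose steps have length at most $2\theta$.*

*Proof.* Let $\sigma=\rho/\sqrt d$. Let $\xi$ be the center of the ball in Assumption 4.5 plus a vector of independent coordinates, each with density $\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. Then $\xi$ lies in that ball, and its density $q$ is $C^1$. Direct integration gives
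$$\operatorname{Cov}(\xi)=\Big(\frac13-\frac2{\pi^2}\Big)\sigma^2I\succeq\frac{\sigma^2}8I,\qquad\int\frac{\nabla q\,\nabla q^\top}q=\frac{\pi^2}{\sigma^2}I .$$
Let $N_x$ be the law of $x'=(1-\theta)x+\theta\xi$. Then $x'\in\mathcal X$ and $|x'-x|\le2\theta$. Condition 2 of Definition 3.1 holds with $\lambda=\theta^2\sigma^2/8$.

For condition 1, let $\phi$ be the density of $\mu$. Log-concavity gives
$$\phi(x')\ge\phi(x)^{1-\theta}\phi(\xi)^\theta\ge e^{-d\theta}\phi(x).$$
By a change of variables for each fixed $\xi$, the density of $x'$ is at most $(1-\theta)^{-d}e^{d\theta}\phi\le e^{5/6}\phi\le3\phi$.

For condition 3, extend $\varphi$ by zero outside $\mathcal X$. Put $\psi(x)=\int\varphi\,dN_x$ and $\mathcal D(x)=\int(\varphi(x')-\varphi(x))^2dN_x(x')$. Then $\psi$ is $C^1$ and $(\varphi-\psi)^2\le\mathcal D$. Since $\int\nabla q=0$,
$$\nabla\psi(x)=-\frac{1-\theta}\theta\int\big(\varphi((1-\theta)x+\theta\xi)-\varphi(x)\big)\nabla q(\xi)\,d\xi .$$
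Cauchy–Schwarz in each direction gives $|\nabla\psi|^2\le\pi^2\mathcal D/(\theta\sigma)^2$. By (F3),
$$\operatorname{Var}_\mu\varphi\le2\int(\varphi-\psi)^2d\mu+2\operatorname{Var}_\mu\psi\le\frac C{\theta^2\sigma^2}\int\mathcal D\,d\mu .\qquad∎$$

**Proof of Theorem 4.6.** Use Lemma A.2 with $\theta=(3d+16rL/\beta_0)^{-1}$. Every member of a neighbor tuple generated from $x$ lies within $4\theta$ of $x$. Hence
$$\int\big(w(x,y)-\min_iw(x_i,y)\big)_+d\nu\le\sum_{i=0}^r\int|w(x,y)-w(x_i,y)|\,d\nu\le4(r+1)\theta L\le\frac{\beta_0}2 .$$
Since $|v|\le1$, Assumption 4.5(3) yields $S_v\succeq\frac{\beta_0}2I$. Substituting $\beta$, $\lambda$ and $\gamma$ into $K$ gives the stated bound. ∎

**Verification of Example 4.7.** The function $w$ integrates to one in each variable. Given $z$, the training law makes the coordinates of $t$ independent, with densities at most $1$. Each then has variance at least $1/12$, which gives $\alpha$. The values of $\beta_0$ and $\rho$ are immediate.

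The $L^1$ distance between product laws is at most the sum of the coordinate distances. So
$$\int|w(x,y)-w(x',y)|\,d\nu\le2\sum_l|t_l-t'_l|\le2r|x-x'| .$$
Thus $K$ is polynomial in $r$. Also $\mathbb EM_{ij}^2=\mathbb E|v|^2/(3r)\ge1/(12r)$. Theorem 4.2 with $\delta=1/n$ now gives vanishing relative error once $C'$ is large.

Given the types, each entry is revealed with probability at most $(\log n)^{C'}/\sqrt n$. The expected number of fully observed $5\times5$ blocks is therefore at most $n^{10}\big((\log n)^{C'}/\sqrt n\big)^{25}\to0$.

Finally, suppose a product distribution is dominated by $\kappa$ times the training law. Its row marginal is at most $\kappa\mu$ and is concentrated on $\{x:w(x,y)>0\}$ for some $y$. This set has $\mu$-measure $2^{-r}$, so $\kappa\ge2^r$. ∎

### A.5 Proofs for Section 4.5

**Proof of Theorem 4.8, upper bound.** Use Lemma A.2 with $\theta=1/(4(d+L))$. By (1), $w(x',y)\ge w(x,y)/e$ whenever $|x-x'|\le4\theta$. So $v$ has shared class diversity $\beta_0/e$. Inequalities (3)–(5) hold with $\eta=0$, as their proofs do not use Assumption 3.3.

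It remains to replace (6). From $\Sigma_x\succeq\lambda\Pi_x$,
$$\lambda\,w(x,y)|\Pi_xG(y)|^2\le w(x,y)\int\Delta(x',y)^2dN_x(x')\le e\int w(x',y)\Delta(x',y)^2dN_x(x').$$
By Definition 3.1(1), the right side integrates to at most $3eR_{\rm obs}$. Using both normalizations in (1), and then (4),
$$\int|\Pi_\star G|^2d\nu=\iint w\,|\Pi_\star G|^2d\mu\,d\nu\le\frac{6eR_{\rm obs}}\lambda+\frac{32\tau}{\lambda\gamma}.$$
With $A$ and $B$ as in Proposition A.1,
$$\int A\,d\mu+\int B\,d\nu\le\frac{Cr^2}{\beta_0\lambda\gamma}R_{\rm obs}.$$
Substituting $\lambda,\gamma\ge c\theta^2\rho^2/d$ proves the claim.

**Lower bound.** Let $\mu$ be uniform on $[0,\frac12]\times[\frac12,\frac34]$ and let $u(x)=x$. The function $t=x_1/x_2$ takes values in $[0,1]$ and is $3$-Lipschitz.

Given $x$, draw $y=(z,j)$, where $z$ is $t$ plus Laplace noise of rate $L/3$, and $j$ is uniform on $\{1,2\}$ and independent. Put $v(z,j)=\mathbf e_j/2$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. Then (1) and Assumption 4.5 hold with $\rho=\beta_0=1/8$.

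Let $\bar z$ be $z$ clipped to $[0,1]$. For small $\varepsilon>0$, the following candidate takes values in the unit ball:
$$f(x)=(x_1+\varepsilon x_2t^2,\;x_2),\qquad g(z,1)=\tfrac12(1-2\varepsilon\bar z,\;\varepsilon\bar z^2),\qquad g(z,2)=\tfrac12\mathbf e_2 .$$
Its error is zero for $j=2$. For $j=1$ it is $\frac\varepsilon2x_2(t-\bar z)^2+O(\varepsilon^2)$, uniformly in $x$ and $z$.

Under the training law, $\mathbb E[x_2^2(t-\bar z)^4]$ is positive and at most $\mathbb E(t-z)^4=24(3/L)^4$. Under $\mu\otimes\nu$, the variables $t$ and $\bar z$ are independent, so the same expectation is at least $\frac14\operatorname{Var}(t)^2\ge c$. Taking $\varepsilon$ small enough gives $R_{\rm all}\ge cL^4R_{\rm obs}>0$. ∎
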